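\documentclass{amsart}
\usepackage[a4paper,left=35mm,right=35mm,top=30mm,bottom=30mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ep}{\varepsilon}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Equilibria of a switching mean-field game]{A short existence proof for the
equilibria of a time-dependent switching mean-field game on networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 49N80; Secondary 05C21}
\keywords{Mean-field games, switching, optimal visiting, Wardrop equilibrium}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Bagagiolo and Marzufero on the existence of
an $\ep$-mean-field equilibrium for a switching game on a network, for any number of
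targets and any initial distribution. We use their hypotheses on the costs, and we
make explicit the right-continuity in the switching instant, which they use tacitly
and without which the statement fails. Each path on the time grid is charged the
least cost of a control that rounds to it. This produces a finite game with
continuous costs, to which Brouwer's theorem applies. As $\ep\to0$, a subsequence of
the $\ep$-equilibria converges to a relaxed equilibrium, which is an equilibrium in
the original sense if its optimal switching instants are unique.
\end{abstract}

\maketitle

\section{Introduction}
An agent who must visit $N$ targets can record its progress in a string of $N$ zeros
and ones. These strings are the nodes of a directed network, and each visit is a
switch along an edge. In the game introduced by Bagagiolo and Marzufero \cite{BM},
every member of a continuum of agents selects its switches and their instants within
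a horizon $T$, and pays a cost that depends on the evolution $\rho$ of the masses on
the nodes. The evolution $\rho$ is an $\ep$-mean-field equilibrium if it is
reproduced when the agents split among the controls that are optimal for $\rho$ and
the switching instants are rounded to a grid of step $\ep$. The main result of
\cite{BM}, Theorem 5.1, is that such an equilibrium exists. Theorem 6.1 there deduces
the existence of an exact equilibrium when the optimal switching instants are unique.

The proof in \cite{BM} establishes the regularity in time and the stability of the
value function, builds a set-valued map switch by switch, shows that it has convex
values and closed graph, and applies the Kakutani--Ky Fan theorem. The construction
is carried out for three targets and one starting node, and its extension is
described in a remark.

Our idea is to give a price to each of the finitely many paths on the grid, namely
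the least cost of a control that rounds to it. This price is a Lipschitz function of
$\rho$, because the set over which we minimize does not depend on $\rho$. Moreover,
the cheapest grid paths are exactly the roundings of the optimal controls. It is
therefore enough to solve a finite game with continuous costs, which takes one
application of Brouwer's theorem. The whole proof consists of
Proposition~\ref{compact}, Lemma~\ref{finite} and the few lines after
Theorem~\ref{main}. It needs no closed-graph argument, no regularity of the value
function in time and no dynamic programming, and it is the same for every $N$ and
every initial distribution. The monotonicity of the optimal switching instants,
assumption $(v)$ of \cite{BM}, is not needed either. One property which \cite{BM}
uses without listing it has to be stated: see (H4) below.

As for earlier work, the model comes from the tourist flows of \cite{BFMP} and the
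hybrid control problems of \cite{BFM}; see also the thesis \cite{Mar}. The rounding,
and the minimal waiting time behind Proposition~\ref{compact}, are ideas of
\cite{BM}. Lemma~\ref{finite} is the classical existence of a Wardrop equilibrium
\cite{War}, seen as a variational inequality as in \cite{Smi,Daf}; we include the
standard proof by projection (see \cite{HS} and \cite[Chapter I]{KS}). The relaxed
equilibria of Section~\ref{limit} are measures on controls, in the manner of
\cite{MC,CC} and, on networks, of \cite{AMMT}. Their existence is usually obtained
from a closed-graph argument and Ky Fan's theorem in a space of measures; a short
version is \cite[Theorem 2.2]{BC}. Finite games solved by Brouwer's theorem, followed
by a passage to the limit, appear for other deterministic models in \cite{GSZ,GMS}.
There the agents solve a discretized problem with an entropy term, whereas here they
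have to follow roundings of exact optima. Our contribution is the choice of the
prices \eqref{price}, which reduces this requirement to the classical finite game.

Section~\ref{model} sets out the model, Section~\ref{fixed} treats a single agent and
Section~\ref{flows} defines the flows. The main theorem is proved in
Section~\ref{approx}, and the limit $\ep\to0$ is taken in Section~\ref{limit}. The
remarks match our definitions with those of \cite{BM}, whose results are never used.
Appendix~\ref{app} shows that (H4) cannot be omitted.

\section{The switching problem on the network}
\label{model}
Let $T>0$, $\cI=\{0,1\}^N$ and $\bar p=(1,\ldots,1)$. For $p\in\cI$, let $\cI_p$ be
the set of the strings obtained from $p$ by turning one $0$ into $1$. The evolutions
of the mass belong to $X=L^2([0,T],[0,1])^{\cI}$, and $\|\cdot\|$ is the $L^2$ norm.

A \emph{path} from $(p_0,t_0)$ is a sequence $((p_0,t_0),\ldots,(p_r,t_r))$ such that
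\[
p_i\in\cI_{p_{i-1}},\qquad 0\le t_0\le\ldots\le t_r\le T,\qquad
p_r=\bar p\ \text{ or }\ t_r=T.
\]
Necessarily $r\le N$. A \emph{control} is a path whose instants are strictly
increasing. Controls converge when their nodes are eventually the same and their
instants converge. Given $\rho\in X$, the cost of a control $\gamma$ is
\[
J(\gamma,\rho)=\sum_{i=1}^rC(p_{i-1},p_i,t_{i-1},t_i,\rho)+\tilde C(p_r,t_r),
\]
where the switching cost $C(p,p',t,\tau,\rho)\in[0,+\infty[$ is defined for
$p'\in\cI_p$ and $0\le t<\tau\le T$. The value $V(p,t,\rho)$ is the infimum of
$J(\cdot,\rho)$ over the controls from $(p,t)$, and a control that attains it is
\emph{optimal for $\rho$}. Except in the appendix, we assume the following.
\begin{itemize}
\item[(H1)] For every $h>0$ there is $L_h$ such that, for all $p,p',\tau$, the
function $(t,\rho)\mapsto C(p,p',t,\tau,\rho)$ is bounded and $L_h$-Lipschitz on
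$[0,\tau-h]\times X$.
\item[(H2)] $C$ is nonincreasing in $\tau$, and $C\to+\infty$ as $\tau-t\to0^+$,
uniformly in $p,p',t,\rho$.
\item[(H3)] The final cost $\tilde C$ is bounded, and Lipschitz in time.
\item[(H4)] $C$ is right-continuous in $\tau$.
\end{itemize}
Hypotheses (H1)--(H3) are among those of \cite[Section 2]{BM}. Hypothesis (H4) is not
listed there, but continuity in $\tau$ is invoked in \cite[Remark 2]{BM} to obtain
the optimal switches from which the equilibria are defined. Without (H4) there may be
no optimal control, and hence no equilibrium (Appendix~\ref{app}).

\section{The problem with fixed mass}
\label{fixed}
Fast switches are expensive, so an agent only has to consider a compact set of
controls.

\begin{proposition}
\label{compact}
For every $(p,t)$ there are a nonempty compact set $\Gamma(p,t)$ of controls from
$(p,t)$ and a constant $K$ such that, for all $\rho,\rho'\in X$:
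\begin{itemize}
\item[$(a)$] on $\Gamma(p,t)$, the function $J(\cdot,\rho)$ is lower semicontinuous
and $|J(\cdot,\rho)-J(\cdot,\rho')|\le K\|\rho-\rho'\|$;
\item[$(b)$] the controls from $(p,t)$ that are optimal for $\rho$ are the minimizers
of $J(\cdot,\rho)$ on $\Gamma(p,t)$.
\end{itemize}
In particular, optimal controls exist and $V(p,t,\cdot)$ is $K$-Lipschitz.
\end{proposition}
\begin{proof}
If $p=\bar p$ or $t=T$, the only control has $r=0$ and there is nothing to prove.
Otherwise fix a control $\gamma^*=((p,t),(p',T))$. By (H1),
$M=\sup_\rho J(\gamma^*,\rho)$ is finite. By (H2), there is $h>0$ such that
$C>M+\sup|\tilde C|$ whenever its two instants differ by less than $h$. Let
$\Gamma(p,t)$ be the set of the controls from $(p,t)$ with $t_i-t_{i-1}\ge h$ for all
$i$. It is a finite union of compact polytopes. Since $C\ge0$, any other control
costs more than $M$, whatever $\rho$ is. This gives $\gamma^*\in\Gamma(p,t)$ and
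$(b)$.

The estimate in $(a)$ holds with $K=NL_h$. Being nonincreasing and right-continuous,
$C$ is lower semicontinuous in its second instant. Where the two instants differ by
at least $h/2$, it is $L_{h/2}$-Lipschitz in the first one. So it is jointly lower
semicontinuous where they differ by at least $h$, and $(a)$ follows.
\end{proof}

\begin{remark}
\label{steps}
In \cite{BM} optimality is expressed one switch at a time, which amounts to the same
thing. Fix $\rho$ and omit it. For $p\ne\bar p$ and $t<T$, a control from $(p,t)$ is
a switch to some $(p',\tau)$ followed by any control from $(p',\tau)$. Hence
\[
V(p,t)=\inf_{p'\in\cI_p,\ \tau\in]t,T]}\{C(p,p',t,\tau)+V(p',\tau)\}.
\]
Let $P(p,t)$ be the set of the minimizing pairs, and $\varphi_{p,p'}(t)$ the set of
the minimizing $\tau$ for a given $p'$. All the terms of the sum
\[
J(\gamma)-V(p_0,t_0)=\sum_{i=1}^r
\big[C(p_{i-1},p_i,t_{i-1},t_i)+V(p_i,t_i)-V(p_{i-1},t_{i-1})\big]
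\]
are nonnegative. So $\gamma$ is optimal if and only if
$(p_i,t_i)\in P(p_{i-1},t_{i-1})$ for every $i$, and in that case
$t_i\in\varphi_{p_{i-1},p_i}(t_{i-1})$.
\end{remark}

\section{On the flow of the agents}
\label{flows}
Let $m_p\ge0$ be the initial mass on the node $p$. Masses can merge, and the costs
are defined for masses in $[0,1]$, so we use the normalization $\sum_pm_p\le1$.

An agent on a path $\pi$ with $t_0=0$ occupies, at time $s$, the node $p_i$ with
$i=\max\{j:t_j\le s\}$. Define $\rho^\pi\in X$ by setting $\rho^\pi_q(s)=1$ if $q$ is
this node, and $\rho^\pi_q(s)=0$ otherwise. Given a finite set $A$ of such paths, an
\emph{assignment} on $A$ is a family of weights $x_\pi\ge0$, $\pi\in A$, for which
the paths from $(p,0)$ have total weight $m_p$, for every $p$. Its \emph{flow} is
\[
\rho[x]=\sum_{\pi\in A}x_\pi\rho^\pi\in X.
\]
We say that $x$ \emph{uses} $\pi$ if $x_\pi>0$.

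\begin{remark}
\label{split}
In \cite[Section 5.1]{BM} flows are written in terms of the fractions $\lambda$ into
which the agents split at each decision. One passes from one description to the other
as between behavior and mixed strategies \cite{Kuhn}. Given the fractions, the weight
of a path is its initial mass times the product of the fractions along it. Given $x$,
let $w(\alpha)$ be the total weight of the paths that begin with the segment
$\alpha$. If $w(\alpha)>0$ and $\alpha$ ends before $T$ at a node other than
$\bar p$, give the fraction $w(\alpha')/w(\alpha)$ to each extension $\alpha'$ of
$\alpha$ by one switch. These fractions add up to $1$ and are positive only along
used paths. Their products telescope, so they generate the flow $\rho[x]$ on $[0,T[$.

To obtain fractions that depend only on the current node and instant, divide the
weight of all the paths that make a given switch from that pair by the weight of all
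the paths through the pair. By induction on the number of ones in the node, each
switch then carries the same mass as before.
\end{remark}

\section{The approximated problem}
\label{approx}
Let $\ep=T/k$ for a positive integer $k$. A \emph{rounding} of a control is obtained
by replacing each of its instants by a nearest multiple of $\ep$, both choices being
allowed in a tie. This fixes $0$ and $T$ and never reverses the order of two
instants, so a rounding is a path.

\begin{definition}
\label{epseq}
A path is \emph{$\ep$-optimal for $\rho$} if it is a rounding of a control that
starts at time $0$ and is optimal for $\rho$. Let $\psi_\ep(\rho)$ be the set of the
flows of the assignments that use only such paths. An \emph{$\ep$-mean-field
equilibrium} is a $\rho\in X$ such that $\rho\in\psi_\ep(\rho)$.
\end{definition}

By Remarks \ref{steps} and \ref{split}, this is \cite[Definition 4]{BM}, with
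$\psi_\ep$ as in Steps 1 and 2 there (see also Remark~\ref{variant}). An equilibrium
is automatically constant between consecutive grid points and bounded by the total
initial mass.

We recall Brouwer's theorem: a continuous map of a nonempty compact convex subset of
a Euclidean space into itself has a fixed point.

\begin{lemma}
\label{finite}
For each $p$, let $A_p$ be a nonempty finite set of paths from $(p,0)$. For each
$\pi\in A=\bigcup_pA_p$, let $c_\pi:X\to\R$ be continuous. Then there is an
assignment $x$ on $A$ such that, for every $p$ and every used path $\pi\in A_p$,
\[
c_\pi(\rho[x])=\min_{\pi'\in A_p}c_{\pi'}(\rho[x]).
\]
\end{lemma}
\begin{proof}
The assignments form a nonempty compact convex set $\Delta\subset\R^A$. Let $\Pi$ be
the Euclidean projection onto $\Delta$ and let $c(x)=(c_\pi(\rho[x]))_{\pi\in A}$.
The continuous map $x\mapsto\Pi(x-c(x))$ has a fixed point $x\in\Delta$. As $x$ is
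the point of $\Delta$ nearest to $x-c(x)$, we have $c(x)\cdot(y-x)\ge0$ for all
$y\in\Delta$. Given $\pi,\pi'\in A_p$, let $y$ be obtained from $x$ by moving the
weight of $\pi$ to $\pi'$. We get
$x_\pi\big(c_{\pi'}(\rho[x])-c_\pi(\rho[x])\big)\ge0$.
\end{proof}

\begin{theorem}
\label{main}
Assume {\rm(H1)--(H4)}. For every $N$, every initial distribution $(m_p)$ and every
$\ep=T/k$, the game has an $\ep$-mean-field equilibrium.
\end{theorem}
\begin{proof}
Let $A_p$ be the finite set of the roundings of the controls in $\Gamma(p,0)$. For
$\pi\in A_p$, let $\Gamma_\pi$ be the set of the controls in $\Gamma(p,0)$ that round
to $\pi$: they have the nodes of $\pi$, and their instants are at distance at most
$\ep/2$ from those of $\pi$. The sets $\Gamma_\pi$ are nonempty and compact, and they
cover $\Gamma(p,0)$. Put
\begin{equation}
\label{price}
c_\pi(\rho)=\min_{\gamma\in\Gamma_\pi}J(\gamma,\rho).
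\end{equation}
By Proposition~\ref{compact}$(a)$, the minimum is attained and $c_\pi$ is Lipschitz.
Take $x$ from Lemma~\ref{finite} and let $\rho=\rho[x]$. If $\pi\in A_p$ is used,
then
\[
c_\pi(\rho)=\min_{\pi'\in A_p}c_{\pi'}(\rho)
=\min_{\gamma\in\Gamma(p,0)}J(\gamma,\rho).
\]
By Proposition~\ref{compact}$(b)$, a control that attains \eqref{price} is then
optimal for $\rho$, and $\pi$ is a rounding of it. Thus $x$ uses only $\ep$-optimal
paths, and $\rho\in\psi_\ep(\rho)$.
\end{proof}

\begin{remark}
\label{variant}
Definition~\ref{epseq} follows Step 1 of \cite[Section 5.1]{BM}, where a whole
optimal control is rounded. In the proof of \cite[Lemma 1]{BM} the decisions are
instead taken at the rounded instants, so that a path is $\ep$-optimal when each
$(p_i,t_i)$ is a rounding of an element of $P(p_{i-1},t_{i-1})$. The theorem holds
with this convention too, by pricing single switches.

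Let $q\ne\bar p$ and let $s<T$ be a grid point. Call $e=((q,s),(q',s'))$ a
\emph{step} if $(q',s')$ is a rounding of the first switch of some
$\gamma\in\Gamma(q,s)$, and let $d_e(\rho)$ be the minimum of
$J(\gamma,\rho)-V(q,s,\rho)$ over these $\gamma$. By Proposition~\ref{compact}, $d_e$
is continuous and nonnegative, and for each $\rho$ it vanishes for at least one step
from $(q,s)$. Let $A_p$ be the set of the paths from $(p,0)$ made of steps, and let
$c_\pi$ be the sum of the $d_e$ along $\pi$. Following steps with $d_e(\rho)=0$, at
most $N$ times, we see that $\min_{\pi\in A_p}c_\pi(\rho)=0$ for every $\rho$. So
Lemma~\ref{finite} gives an $x$ with $d_e(\rho[x])=0$ on every step of every used
path. By Remark~\ref{steps}, each such step leads from its pair $(q,s)$ to a rounding
of an element of $P(q,s)$, as required.
\end{remark}

\section{On the limit $\ep\to0$}
\label{limit}
Let $\Gamma$ be the disjoint union of the compact sets $\Gamma(p,0)$, and let $K$ be
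the largest of their constants. Consider two paths $\pi,\pi'$ that start at time $0$
and have the same nodes, with instants $t_i$ and $t_i'$. They occupy different nodes
only at times that lie between $t_i$ and $t_i'$ for some $i$. Hence
\begin{equation}
\label{holder}
\|\rho^\pi-\rho^{\pi'}\|^2\le2\sum_{i=1}^r|t_i-t_i'|.
\end{equation}
In particular $\gamma\mapsto\rho^\gamma$ is continuous from $\Gamma$ to $X$.

\begin{definition}
A \emph{relaxed equilibrium} is an element $\rho=\int_\Gamma\rho^\gamma\,d\mu(\gamma)$
of $X$, where $\mu$ is a nonnegative Borel measure on $\Gamma$ that satisfies
$\mu(\Gamma(p,0))=m_p$ for all $p$ and is concentrated on the controls optimal for
$\rho$. It is a \emph{mean-field equilibrium} if $\mu$ can be taken with finite
support.
\end{definition}

A finitely supported $\mu$ is an assignment. So, by Remarks \ref{steps} and
\ref{split}, a mean-field equilibrium is one in the sense of
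\cite[Definition 5]{BM}.

\begin{theorem}
\label{exact}
Assume {\rm(H1)--(H4)}, and let $\rho_n$ be $\ep_n$-mean-field equilibria as in
Definition~\ref{epseq}, with $\ep_n\to0$. Then a subsequence of $\rho_n$ converges in
$L^2$ to a relaxed equilibrium $\rho$. If the maps $\varphi_{p,p'}$ associated with
this $\rho$ are single-valued, then $\rho$ is a mean-field equilibrium.
\end{theorem}
\begin{proof}
Write $\rho_n=\sum_\pi x_\pi\rho^\pi$, where each $\pi$ is a rounding of a control
$\gamma_\pi\in\Gamma$ optimal for $\rho_n$, and put
$\mu_n=\sum_\pi x_\pi\delta_{\gamma_\pi}$. Since $\Gamma$ is compact, along a
subsequence $\mu_n$ converges weakly to a measure $\mu$. Each $\Gamma(p,0)$ is open
and closed, so $\mu(\Gamma(p,0))=m_p$. Let $\rho=\int\rho^\gamma\,d\mu$. The map
$\gamma\mapsto\rho^\gamma$ has compact range, so it is a uniform limit of its
finite-dimensional orthogonal projections. Therefore
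$\int\rho^\gamma\,d\mu_n\to\rho$ in norm. By \eqref{holder},
$\|\rho_n-\int\rho^\gamma\,d\mu_n\|\le\sqrt{N\ep_n}$, and hence $\rho_n\to\rho$.

For $\gamma\in\Gamma(p,0)$ set $g(\gamma)=J(\gamma,\rho)-V(p,0,\rho)$. By
Proposition~\ref{compact}, $g$ is nonnegative and lower semicontinuous, and
$g\le2K\|\rho_n-\rho\|$ on the controls optimal for $\rho_n$. It follows that
\[
0\le\int g\,d\mu\le\liminf_{n}\int g\,d\mu_n=0.
\]
So $\mu$-almost every control is optimal for $\rho$. Finally, if the maps
$\varphi_{p,p'}$ are single-valued, Remark~\ref{steps} shows that an optimal control
in $\Gamma$ is determined by its nodes. There are then finitely many of them, and
$\mu$ has finite support.
\end{proof}

Theorems \ref{main} and \ref{exact} give \cite[Theorem 6.1]{BM}. Single-valuedness is
required only at the limit $\rho$, as was anticipated without proof in
\cite[Section 6.1]{BM}. In the multivalued case we obtain a relaxed equilibrium, but
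we do not discuss in which sense it solves the formal continuity equations of
\cite[Section 4]{BM}.

\appendix
\section{On the right-continuity of the switching cost}
\label{app}
Let $N=2$ and $T=2$, and put all the mass on $(0,0)$. Let $z(p)$ be the number of
zeros of $p$, and take
\[
C(p,p',t,\tau,\rho)=\frac1{\tau-t}+\mathbf 1_{\{\tau\le1\}},\qquad
\tilde C(p,t)=2-t+2z(p).
\]
Then (H1)--(H3) hold. From an intermediate node, the only optimal switching instant
is $T$. From $(0,0)$ at time $t$, a first switch at $T$ has total cost $2+1/(2-t)$,
while a first switch at $\tau<T$, continued optimally, has total cost
\[
\frac1{\tau-t}+\frac1{2-\tau}+\mathbf 1_{\{\tau\le1\}}.
\]
For $t>0$ the only possible optimal instant less than $T$ is $1+t/2$, which increases
strictly with $t$. For $t=0$ the infimum is $2$; it is approached as $\tau\to1^+$ and
is not attained. Thus assumption $(v)$ of \cite{BM} holds as well, and its
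assumptions $(iii)$ and $(iv)$ are conventions of the model. Yet there is no optimal
control from $(0,0)$ at time $0$, so $\psi_\ep(\rho)$ is empty for every $\rho$ and
every $\ep$.

\end{document}
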